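# Vertical Federated Learning with Communication Polylogarithmic in the Network Width

Claude

*Autonomous unpublished manuscript*

## Abstract

In vertical federated learning (VFL), clients train a split neural network by sending representations of their features to a server. Compression shortens these messages, but the total communication in existing guarantees remains linear in the width $m$, because the compression error passes through a nonlinear server model. We remove this dependence for server networks of fixed depth with smooth activations, spectrally bounded weights, and inputs of bounded Euclidean norm. Our method, shared-activation VFL (`SA-VFL`), trains every layer at the $\mathcal O(1/T)$ rate of uncompressed large-batch SGD. Up to polylogarithmic factors, it uses $\mathcal O(H^2)$ bits per client and sample, where $H$ bounds the Euclidean norm of the derivative of the local models. Each activation is kept as a sum of shares on different machines, and only the nonlinear part of a layer is communicated. The trained server weights stay distributed. If the server must hold them explicitly, we prove that $\tilde\Theta(Km/\epsilon^2)$ bits are necessary and sufficient for $K$ clients to reach an $\epsilon$-stationary point of a wide model. This is the cost of a single uncompressed mini-batch. Smoothness is essential: with ReLU activations, every protocol needs $\tilde\Omega(m^{1/3})$ bits.

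## 1 Introduction

Federated learning lets several data owners fit one model while each keeps its own data. In the vertical setting, $K$ clients hold different features of the same $N$ samples. Client $k$ maps its features of sample $n$ to a representation $h_{kn}(x_k)\in\mathbb R^m$. A server then applies a fusion model with parameters $x_0$, followed by a loss. Writing $\phi_n$ for this composition and $x=(x_0,\dots,x_K)$, we consider

$$
\min_x\; f(x):=\frac1N\sum_{n=1}^N f_n(x)+\frac\lambda2\|x_0\|^2,\qquad f_n(x):=\phi_n\big(x_0,h_n(x)\big),\qquad h_n(x):=\sum_{k=1}^K h_{kn}(x_k). \tag{1}
$$

Concatenation is the special case in which the clients use disjoint coordinates.

Standard training sends $m$ numbers per client and sample at every step, so it is natural to compress the representations. Castiglia et al. (2022) analyzed direct compression, which converges if the compression error vanishes. Valdeira et al. (2024) removed this requirement with `EF-VFL`, an error feedback method that attains an $\mathcal O(1/T)$ rate for large batches under any fixed contractive compressor.

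That guarantee reduces the cost of a round, but it does not reduce the cost of training. When a fraction $\alpha$ of the entries is sent, the admissible stepsize is $\mathcal O(\alpha)$, so the iteration bound grows by $1/\alpha$. Valdeira et al. identify what makes VFL hard to compress: the error enters the nonlinear function $\phi_n$ before it reaches the gradient. A short unbiased sketch determines a linear functional of $h_n$, but its Euclidean error grows with $m$, and a nonlinearity turns that error into bias. This raises the following question:

> *Can a split network with a deep nonlinear fusion model be trained at the uncompressed rate, with communication that barely depends on its width?*

### 1.1 Our contributions

We show that it can, for smooth networks of bounded norm.

- We propose `SA-VFL`, which trains all layers at the $\mathcal O(1/T)$ rate with $\tilde{\mathcal O}(H^2)$ bits per client and sample, counting both directions (Theorem 1). It reaches $\|\nabla f\|\le\epsilon$ with $\tilde{\mathcal O}(KH^2\epsilon^{-4})$ bits. This is independent of $N$ and, for bounded $H$, exponentially smaller in $m$ than the earlier bounds. The labels stay at the server. For a frozen fusion model, the cost drops to $\tilde{\mathcal O}(KH^2\epsilon^{-3})$ (Theorem 3).
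- We determine the communication complexity when the server must end up holding its weights. For $m\ge H^2\epsilon^{-2}$ it is $\tilde\Theta(Km\epsilon^{-2})$, and the lower bound holds for arbitrary randomized protocols (Theorems 2 and 4).
- We prove an exponential separation between activation functions. With ReLU, $\tilde\Omega(m^{1/3})$ bits are needed even to train one scalar (Theorem 5).

Our constants are polynomial in the norm bounds for a fixed architecture. The gain therefore concerns representations whose Euclidean norm is small compared with the width. Theorem 5 shows that such a restriction is unavoidable: polylogarithmic communication is impossible at norm $\tilde\Theta(\sqrt m)$, even for a smooth activation. The results are theoretical, and we report no experiments.

### 1.2 Related work

**Compressed vertical FL.** The closest work is Valdeira et al. (2024). As in their main algorithm, the clients know the fusion architecture and use their own uncompressed representations inside it. Compressed activations have also been analyzed for pipeline parallelism (Wang et al., 2022; Kong et al., 2025). The faster method of Kong et al. makes the effect of compression a lower-order term, but it sends every fresh sample uncompressed. Stanko et al. (2024) study acceleration with compression, and Bateni et al. (2026) use a shared sketch for linear predictors. We know of no earlier guarantee for deep trainable fusion models with total communication polylogarithmic in the width.

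**Norm-bounded networks.** Our class has spectrally bounded reference weights and trained increments of bounded Frobenius norm. Such classes are standard in generalization theory, where smooth entrywise activations are known to permit sample complexity bounds that are free, or nearly free, of the width (Daniely and Granot, 2019; Vardi et al., 2022; Magen and Shamir, 2023). Those results motivated ours. Gilboa et al. (2024) derive lower bounds for distributed learning from quantum-classical separations. Theorem 5 takes the same route, using Girish et al. (2021, 2023).

**Tools.** Additive sharing and modular aggregation come from secure learning (Mohassel and Zhang, 2017; Bonawitz et al., 2017). We use the sketches of Alon et al. (1999) and Charikar et al. (2002), with soft thresholding (Donoho, 1995). Sketches have been applied to gradients (Ivkin et al., 2019; Yue et al., 2023) and to entrywise functions of shared matrices (Woodruff and Zhong, 2016). Allcock et al. (2020) store weights as sums of past rank-one updates, and we sample such sums by Maurey's method (Pisier, 1981). Our mini-batches use multilevel Monte Carlo (Giles, 2008; Hu et al., 2021). The new step is to split each nonlinearity of backpropagation into a linear part, which is never sent, and a remainder that a short sketch determines.

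## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, which for matrices is the Frobenius norm, and $\|\cdot\|_{\rm op}$ for the spectral norm. Scalar functions act entrywise on vectors, and $\odot$ is the entrywise product.

**Definition 1 (Sketchable map).** A map $\Psi:\mathbb R^m\times\mathbb R^m\to\mathbb R^m$ is sketchable with constant $M$ at radius $\rho$ if

$$
\|\Psi(y,z)-\Psi(y',z')\|\le M\max\{\|y-y'\|_\infty,\|z-z'\|_\infty\}
$$

whenever $y,z,y',z'$ have Euclidean norm at most $\rho$.

The two norms differ on purpose. A short sketch cannot recover a vector in Euclidean norm, but it can recover it in $\ell_\infty$.

### 2.1 Shared vectors

The server is machine $0$. Clients communicate only with the server, and we count every bit on every link. The machines have a common random string and exact local arithmetic.

A scalar or vector $y$ is *shared* if machine $k$ holds $y^{(k)}$ and $y=\sum_{k=0}^Ky^{(k)}$. For example, $h_n$ is shared. Affine maps with public coefficients can be applied to shared vectors without communication.

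A shared scalar $s$ with a known bound $|s|\le M$ can be *opened* to precision $\nu$ as follows. Let $\nu'=\nu/(K+1)$ and $Q=2\lceil M/\nu'\rceil+2K+3$. Machine $k$ rounds $s^{(k)}/\nu'$ to the nearest integer $i_k$, and the clients send $i_k \bmod Q$. Since $|\sum_k i_k|<Q/2$, the server recovers this sum and returns it to every client. Then $|\nu'\sum_ki_k-s|\le\nu$. The cost is $2K\lceil\log_2Q\rceil$ bits, however large the individual shares are.

### 2.2 Problem setup

The server parameter $x_0$ is a collection of at most $D$ matrices in $\mathbb R^{m\times m}$, initialized at zero. Starting from $a_0=h_n(x)$, the fusion model computes $a_1,\dots,a_D\in\mathbb R^m$. Each node $j$ has one of four forms, where $i<j$:

- **fixed:** $a_j=b_j+\sum_{l<j}W_{jl}a_l$;
- **trainable:** $a_j=Ua_i$, where $U$ is one of the matrices in $x_0$;
- **activation:** $a_j=\sigma(a_i)$;
- **reweighting:** $a_j=\chi_j(G_j)\,a_i$, where $G_j=(\langle a_l,a_{l'}\rangle)_{l,l'<j}$ and $\chi_j:\mathbb R^{j\times j}\to\mathbb R$.

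Finally, $f_n(x)=\ell_n(a_D)$. The architecture, including $b_j,W_{jl},\sigma,\chi_j$, is public. Only the server knows the loss $\ell_n$, which contains the label.

A dense layer with initial weights $W$ is $Wa+Ua$, so the regularizer in (1) is weight decay toward the initialization. The four forms cover multilayer perceptrons, residual connections, parallel branches, the normalization $a/\sqrt{1+\|a\|^2}$, and softmax attention over a bounded number of tokens.

One number $R\ge2$ bounds the problem constants. We suppose that $1/R\le\lambda\le R$ and $f(x^0)\le R$, and we make two assumptions.

**Assumption 1 (Smooth fusion model).** We have $\|b_j\|\le R$, $\|W_{jl}\|_{\rm op}\le R$, and $\sigma(0)=0$. The functions $\sigma'$, $\chi_j$, and $\nabla\chi_j$ are bounded by $R$ and $R$-Lipschitz. The losses satisfy $\ell_n\ge0$, $\|\nabla\ell_n\|\le R$, and

$$\|\nabla\ell_n(z)-\nabla\ell_n(z')\|\le R\|z-z'\|_\infty .$$

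This holds for tanh, GELU, and SiLU, and for cross-entropy with any number of classes.

**Assumption 2 (Bounded local models).** For all $n$ and $x$, the Jacobian $J_n=\nabla h_n(x)$ is $R$-Lipschitz in spectral norm, and

$$\|h_n(x)\|\le R,\qquad\|J_n\|_{\rm op}\le R,\qquad\|J_n\|\le H.$$

We may take $1\le H\le R\sqrt m$. Valdeira et al. (2024, Assumption 2) also bound the Euclidean norm of the derivative. A local model that ends in a wide trainable layer can have $H^2$ of order $m$, but such layers can be counted as branches of the fusion model instead. In the extreme case, $h_n$ is the raw feature vector, the whole network is the fusion model, and $H=1$.

Throughout, $c(D)$ denotes a constant depending only on $D$, and $C\le R^{c(D)}$ denotes one depending only on $R$ and $D$. Both may change from line to line. The notation $\tilde{\mathcal O}$ hides $C$ and an absolute power of logarithms. A point is *$\epsilon$-stationary* if $\|\nabla f(x)\|\le\epsilon$, where $\epsilon\in(0,1]$.

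## 3 Proposed method

In `SA-VFL`, no machine reconstructs $h_n$. Every activation and every backpropagated vector stays shared. Each trainable matrix is stored as a *list*

$$
U=\sum_s w_s\,u_sv_s^\top, \tag{2}
$$

with public coefficients $w_s$ and shared factors $u_s,v_s$. The *mass* of the list is $\sum_s|w_s|$. During a pass, the machines communicate only to open projections $\langle r,y\rangle$ of shared vectors $y$ on fresh, public, uniform sign vectors $r\in\{\pm1\}^m$.

We use four kinds of instruction.

1. **Affine map.** Each machine applies the linear part to its shares, and the server adds the offset.
2. **Sketchable map $\Psi(y,z)$ known to the server.** The server averages independent copies of $\langle r,y\rangle r$ and soft-thresholds the result to get $\hat y$. It obtains $\hat z$ in the same way. Its share of the output is $\Psi(\hat y,\hat z)$, and the clients' shares are zero.
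3. **Reweighting $\chi(G)y$,** where $\chi$ is public and $G$ is the Gram matrix of earlier vectors. Each entry $\langle z,z'\rangle$ is estimated by averaging copies of $\langle r,z\rangle\langle r,z'\rangle$. Each machine multiplies its share of $y$ by $\chi(\hat G)$.
4. **Product $Uy$.** Let $\mu'$ be the mass of (2), and draw $s$ with probability $|w_s|/\mu'$. The vector $\mu'\operatorname{sign}(w_s)\langle r,v_s\rangle\langle r,y\rangle u_s$ is a public multiple of a shared vector. The output is an average of independent copies, or zero if $\mu'=0$. The product $U^\top y$ is symmetric.

**Forward pass.** Only activation nodes need further explanation. For a scalar function $\psi$, write

$$
\psi(z)\odot y=\psi(0)\,y+\Psi_\psi(y,z),\qquad \Psi_\psi(y,z):=\big(\psi(z)-\psi(0)\big)\odot y. \tag{3}
$$

The first term may be dense, but it is linear, so it stays with the machines that hold it. The second term is sketchable when $\psi$ is Lipschitz (Lemma 1). An activation has this form, because $\sigma(z)=\psi(z)\odot z$ for $\psi(t)=\int_0^1\sigma'(st)\,ds$.

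**Backward pass.** Let $p_j$ be the derivative of the loss with respect to $a_j$. Then $p_D=\nabla\ell_n(a_D)$, which is sketchable by Assumption 1. Every other $p_l$ is a sum of contributions from the nodes $j>l$:

- A fixed node contributes $W_{jl}^\top p_j$ to $p_l$.
- A trainable node contributes $U^\top p_j$ to $p_i$.
- An activation node contributes $\sigma'(a_i)\odot p_j$ to $p_i$, which is (3) with $\psi=\sigma'$.
- A reweighting node contributes $\chi_j(G_j)p_j$ to $p_i$. It also contributes $\langle p_j,a_i\rangle\sum_{l'<j}(\partial_{ll'}\chi_j+\partial_{l'l}\chi_j)(G_j)\,a_{l'}$ to every $p_l$ with $l<j$. These terms are reweighting instructions.

The gradient is

$$
\nabla_Uf_n=\sum_{j:\ a_j=Ua_i}p_ja_i^\top,\qquad \nabla_{(x_1,\dots,x_K)}f_n=J_n^\top p_0. \tag{4}
$$

The first expression is already a list. For the second, client $k$ averages copies of $\langle r,p_0\rangle\nabla h_{kn}(x_k)^\top r$. We call this whole computation a *pass*, and write $\hat\nabla_n^\tau$ for its estimate of (4) at accuracy $\tau$. The numbers of copies, thresholds, and precisions are given in Appendix B.3.

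**Mini-batch.** A pass at accuracy $\tau$ has bias of order $\tau$ and cost of order $\tau^{-2}$. We therefore run coarse passes on many samples and correct them on few. Let $B=2^I$ and $\tau_i=2^{-i/2}$. For $i=0,\dots,I$, draw a batch $\mathcal B_i$ of $B2^{-i}$ independent uniform samples, and set

$$
g=\frac1B\sum_{n\in\mathcal B_0}\hat\nabla_n^{\tau_0}+\sum_{i=1}^I\frac{2^i}{B}\sum_{n\in\mathcal B_i}\big(\hat\nabla_n^{\tau_i}-\hat\nabla_n^{\tau_{i-1}}\big). \tag{5}
$$

Every pass uses fresh randomness.

> **Algorithm 1: `SA-VFL`**
>
> **Input:** initial point $x^0$ with empty lists, stepsize $\eta$, batch size $B$.
>
> For $t=0,\dots,T-1$:
> 1. Run the passes in (5) at $x^t$, in parallel, to obtain $g^t=(g_0^t,\dots,g_K^t)$.
> 2. Each client sets $x_k^{t+1}=x_k^t-\eta g_k^t$.
> 3. All machines multiply the list coefficients by $1-\eta\lambda$ and append the rank-one terms of $-\eta g_0^t$.

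The trained model can be used in this distributed form. By Appendix B.3, a forward pass on a new sample gives the server every output coordinate to accuracy $\tau$ with $\tilde{\mathcal O}(K\tau^{-2})$ bits.

### 3.1 Adapting our method to return explicit server weights

If the server must hold $x_0$, we add one step after training. For each list, draw $q$ indices as in instruction 4 and open all entries of the selected factors. The server outputs the average of the $q$ matrices $\mu'\operatorname{sign}(w_s)u_sv_s^\top$. This is the only step whose cost is proportional to $m$.

## 4 Convergence guarantees

Assumptions 1 and 2 are in force throughout this section. Our first lemma explains why the width disappears.

**Lemma 1 (The nonlinear part is sketchable).** *If $\psi$ is $R$-Lipschitz, then $\Psi_\psi$ is sketchable with constant $2R\rho$ at every radius $\rho$.*

*Proof.* See Appendix B.1.

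A *program* is a sequence of at most $c(D)$ instructions with the following bounds. Its inputs and offsets have norm at most $R$, and its public matrices have spectral norm at most $R$. For every $\rho\ge1$, on arguments of norm at most $\rho$, the quantity $(R\rho)^{c(D)}$ bounds each $|\chi|$ and $\|\Psi\|$, the Lipschitz constant of $\chi$, and the sketchability constant of $\Psi$. By Section 3 and Lemma 1, a program with input $h_n$ computes all the vectors $a_j$ and $p_j$.

**Lemma 2 (Bounds and smoothness).** *There are $1\le\Gamma,L\le C$ such that, on the set $\|x_0\|\le2R+1$, all vectors of a program have norm at most $\Gamma-1$, we have $\|\nabla f_n\|\le C$, and $f$ and every $f_n$ are $L$-smooth.*

*Proof.* See Appendix B.2.

**Lemma 3 (Cost of a pass).** *Suppose that $\|x_0\|\le2R$, and that each list has mass at most $\mu$, where $\mu\ge1$, and factors of norm at most $\Gamma$. Let $\tau,\delta\in(0,1]$ and $\Lambda=\log(2mK\mu/(\tau\delta))$. Each of the following tasks succeeds with probability at least $1-\delta/2$.*

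1. *With $CK\mu^2\Lambda^4\tau^{-2}$ bits, the machines compute shared vectors within distance $\tau$ of all the vectors of a program.*
2. *Let $y$ be shared with $\|y\|\le\Gamma$. Let $J$ satisfy $\|J\|\le H$, with its $k$th column block known to client $k$. With $CKH^2\Lambda^4\tau^{-2}$ bits, the clients obtain their blocks of a vector within distance $\tau$ of $J^\top y$.*

*Proof.* See Appendix B.3.

A pass *fails* if one of these guarantees is violated. For the analysis, the *repaired* method replaces the outputs of each failed pass by their exact values.

**Lemma 4 (Gradient error).** *Under the conditions of Lemma 3, and conditionally on the state of all machines, the repaired estimator (5) satisfies*

$$
\|g\|\le C,\qquad \mathbb E\Big\|g-\frac1N\sum_n\nabla f_n(x)\Big\|^2\le\frac{C(I+1)}B .
$$

*Computing (5) costs at most $CK(\mu^2+H^2)\Lambda^4(I+1)B$ bits.*

*Proof.* See Appendix B.4.

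### 4.1 Nonconvex setting

**Theorem 1.** *There is a stepsize $\eta=1/C$ and, for every $T\ge1$, a batch size $B\le CT\log(2T)$ such that, with probability at least $0.98$, Algorithm 1 satisfies*

$$
\frac1T\sum_{t=0}^{T-1}\|\nabla f(x^t)\|^2\le\frac{2f(x^0)}{\eta T}+\frac1T .
$$

*Every iteration uses at most $c(D)$ rounds and $CKH^2B\log^7(2mKT)$ bits. In particular, $\tilde{\mathcal O}(KH^2\epsilon^{-4})$ bits suffice for a uniformly chosen iterate to be $\epsilon$-stationary with probability at least $0.97$.*

*Proof.* See Appendix C.1.

Neither the stepsize nor the batch size depends on $m$, $N$, $K$, or $H$. The standard guarantee for uncompressed SGD gives the same rate with $B$ of order $T$, at $m$ numbers per client and sample. Theorem 1 replaces these by $\tilde{\mathcal O}(H^2)$ bits, and there is no factor corresponding to $1/\alpha$. The bit budget of each iteration is deterministic.

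**Theorem 2.** *With the step of Section 3.1, the method uses $\tilde{\mathcal O}(Km\epsilon^{-2}+KH^2\epsilon^{-4})$ bits. With probability at least $0.9$, it ends at an $\epsilon$-stationary point in which each machine $k\in\{0,\dots,K\}$ holds $x_k$ explicitly.*

*Proof.* See Appendix C.2.

For $m\ge H^2\epsilon^{-2}$, the whole training run thus costs as much as one uncompressed batch of $\tilde{\mathcal O}(\epsilon^{-2})$ samples.

### 4.2 Under a frozen fusion model

When only the local models are trained, one more degree of smoothness allows variance reduction.

**Assumption 3 (Second derivatives).** The maps $\sigma,\chi_j,\ell_n,h_n$ are twice continuously differentiable. The functions $\sigma''$ and $\nabla^2\chi_j$ are $R$-Lipschitz, $J_n$ is $H$-Lipschitz in Euclidean norm, and

$$\|(\nabla^2\ell_n(z)-\nabla^2\ell_n(z'))y\|\le R\|z-z'\|_\infty\|y\|_\infty .$$

**Theorem 3.** *If the fusion model has no trainable node and Assumption 3 holds, an $\epsilon$-stationary point can be found with probability at least $0.9$ using $\tilde{\mathcal O}(KH^2\epsilon^{-3})$ bits.*

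*Proof.* See Appendix C.3.

**Table 1.** Guarantees on the total communication to reach an $\epsilon$-stationary point. Logarithms and problem constants are omitted.

| Method | Server weights | Bits |
|---|---|---|
| Uncompressed SGD | explicit | $Km\,\epsilon^{-4}$ |
| `EF-VFL` (top-$k$, full batch, $1/\alpha$ included) | explicit | $KmN\,\epsilon^{-2}$ |
| Uncompressed SPIDER (Fang et al., 2018) | explicit | $Km\min\{\epsilon^{-3},\,N+\sqrt N\epsilon^{-2}\}$ |
| Theorem 1 | distributed | $KH^2\epsilon^{-4}$ |
| Theorem 2 | explicit | $Km\,\epsilon^{-2}+KH^2\epsilon^{-4}$ |
| Theorem 3 | frozen | $KH^2\epsilon^{-3}$ |

## 5 Lower bounds

We now allow arbitrary interactive protocols with common randomness and unlimited computation. As usual, the common randomness and the bits sent so far determine who speaks next. A protocol must succeed with probability at least $0.9$ on every instance, and its cost is its worst-case number of bits.

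**Theorem 4.** *Let $K\ge1$, $\epsilon\le1/80$, and $m\ge\epsilon^{-2}$. Any protocol that finds an $\epsilon$-stationary point with $x_0$ held by the server needs $\Omega(Km\epsilon^{-2})$ bits. This holds under Assumptions 1 and 2 with $R=4$, $D=H=1$, and $N=\lfloor1/(400\epsilon^2)\rfloor$.*

*Proof.* See Appendix C.4.

Hence Theorem 2 is optimal up to logarithms for $m\ge H^2\epsilon^{-2}$. It also follows that Theorem 1 is possible only because the weights remain distributed.

**Theorem 5.** *Let $d\ge2$ be a power of two and $m=4d+2$. There are $\epsilon=\Theta(\log^{-2}m)$ and a family of problems with $K=2$, $N=H=1$, a frozen fusion model, and one scalar parameter, on which finding an $\epsilon$-stationary point requires $\tilde\Omega(m^{1/3})$ bits. The family satisfies Assumptions 1 and 2 with absolute constants $R$ and $D$, apart from one exception, which can be chosen as either of the following:*

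1. *the activation is ReLU;*
2. *the activation is $\sqrt{1+t^2}-1$, but $\|h_n\|=\mathcal O(\sqrt m\log^2m)$.*

*Proof.* See Appendix C.5.

Without the exception, Theorem 1 reaches the same accuracy with $\operatorname{polylog}(m)$ bits.

## 6 Conclusions

For smooth fusion networks of bounded norm, the nonlinearity of the server model does not force communication to scale with the width. `SA-VFL` keeps the uncompressed rate with a polylogarithmic dependence on $m$. For wide models with explicit server weights, the optimal cost is that of delivering the final weights.

The savings have a price in local resources: each machine stores $\mathcal O(DBT)$ vectors, and we have not optimized the dependence on $D$ or $R$. Although features and labels are not sent during the passes, we claim no formal privacy guarantee. We leave open the optimal power of $\epsilon$ in Theorems 1 and 3, and the optimal power of $m$ for ReLU networks.

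## Appendix A. Preliminaries

Let $\beta\ge2$, and write $\|X\|_{L^\beta}=(\mathbb E\|X\|^\beta)^{1/\beta}$. For a uniform sign vector $r$, Khintchine's inequality states that $\|\langle r,y\rangle\|_{L^\beta}\le\sqrt\beta\,\|y\|$. Applying it to the rows of a matrix $P$, and using the triangle inequality in $L^{\beta/2}$, gives

$$
\|Pr\|_{L^\beta}\le\sqrt\beta\,\|P\|. \tag{6}
$$

Now fix $y$, and let $P$ be a random matrix, independent of $r$, with $\|P\|\,\|y\|\le M$. The vector $X=\langle r,y\rangle Pr$ has mean $(\mathbb EP)y$. By Cauchy–Schwarz and (6), conditionally on $P$, we have $\|X\|_{L^\beta}\le2\beta M$. For independent copies $X_1,\dots,X_q$, symmetrization, (6), and the triangle inequality in $L^{\beta/2}$ yield

$$
\Big\|\sum_i(X_i-\mathbb EX)\Big\|_{L^\beta}\le2\sqrt\beta\,\Big\|\Big(\sum_i\|X_i\|^2\Big)^{1/2}\Big\|_{L^\beta}\le2\sqrt{\beta q}\,\|X\|_{L^\beta}.
$$

By Markov's inequality, with probability at least $1-e^{-\beta}$,

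$$
\Big\|\frac1q\sum_iX_i-(\mathbb EP)y\Big\|\le\frac{4eM\beta^{3/2}}{\sqrt q}. \tag{7}
$$

## Appendix B. Supporting Lemmas

### B.1 Proof of Lemma 1

We have

$$
\Psi_\psi(y,z)-\Psi_\psi(y',z')=(\psi(z)-\psi(0))\odot(y-y')+(\psi(z)-\psi(z'))\odot y'.
$$

Since $\|u\odot v\|\le\|u\|\,\|v\|_\infty$, the norm of the right-hand side is at most $R\|z\|\,\|y-y'\|_\infty+R\|z-z'\|_\infty\|y'\|$. ∎

### B.2 Proof of Lemma 2

Consider an instruction whose vector arguments have norm at most $\rho\ge1$, with $\|x_0\|\le2R+1$. Its output has norm at most $(R\rho)^{c(D)}$. It is also $(R\rho)^{c(D)}$-Lipschitz in its arguments and in $x_0$, in Euclidean norm. For affine maps and reweightings, this follows from the definition of a program. For sketchable maps, use $\|\cdot\|_\infty\le\|\cdot\|$. For products, use

$$\|Uy-U'y'\|\le(2R+1)\|y-y'\|+\rho\|U-U'\|.$$

Induction over the instructions shows that every vector of the program is bounded by $C$ and is a $C$-Lipschitz function of $x_0$ and the inputs. The input $h_n$ is $R$-Lipschitz, and $J_n$ is bounded by $R$ and $R$-Lipschitz in spectral norm. Therefore both expressions in (4) are bounded by $C$ and $C$-Lipschitz. The regularizer adds $\lambda\le R$ to the smoothness constant. ∎

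### B.3 Proof of Lemma 3

**One instruction.** Suppose that the arguments are shared vectors of norm at most $\Gamma$. Fix $\theta\in(0,1]$ and set

$$\beta=2+\log(c(D)m/\delta),\qquad q=\lceil C\mu^2\beta^3\theta^{-2}\rceil .$$

Every estimate in instructions 2 to 4 is an average of $q$ copies of $\langle r,y\rangle Pr$, for one of three choices of $P$:

- $P=e_l^\top$ estimates coordinate $l$ of $y$;
- $P=z^\top$ estimates $\langle z,y\rangle$;
- $P=\mu'\operatorname{sign}(w_s)u_sv_s^\top$ has mean $U$ and estimates $Uy$.

In each case $\|P\|\,\|y\|\le\mu\Gamma^3$. By (7), the error of the average is at most $\theta/2$, except with probability $e^{-\beta}$.

The opened scalars have magnitude at most $\Gamma\sqrt m$. Opening them to precision $\nu=\theta/(C\mu\sqrt m)$ changes each copy by at most $\theta/2$. The total error of each average is thus at most $\theta$. The same $q$ openings serve all $m$ coordinates of a vector, so an instruction needs at most $c(D)q$ openings.

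It follows that a product has error at most $\theta$, and a reweighting has error at most $C\theta$. For a sketchable map, the server has $\tilde y$ with $\|\tilde y-y\|_\infty\le\theta$, and it sets

$$\hat y_l=\operatorname{sign}(\tilde y_l)\max\{|\tilde y_l|-\theta,0\}.$$

Then $\|\hat y-y\|_\infty\le2\theta$. Moreover $|\hat y_l|\le|y_l|$ for every $l$, so $\|\hat y\|\le\Gamma$. The same holds for $\hat z$. Definition 1 applies at radius $\Gamma$ and bounds the output error by $C\theta$.

**The whole program.** Let $\varepsilon_i$ be the largest error among the first $i$ computed vectors, with $\varepsilon_0=0$. While $\varepsilon_i\le1$, these vectors have norm at most $\Gamma$. The preceding step and the Lipschitz bounds of Appendix B.2 then give $\varepsilon_{i+1}\le C\varepsilon_i+C\theta$. There are at most $c(D)$ instructions, so a suitable $\theta=\tau/C$ keeps all errors below $\tau$.

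Each instruction uses fresh randomness, so (7) holds conditionally on the earlier instructions. A union bound over at most $c(D)m$ averages bounds the failure probability by $\delta/2$. Finally, $\beta\le C\Lambda$, and each opening costs at most $CK\Lambda$ bits. This proves the first claim.

**Client gradients.** Apply (7) with $P=J^\top$ and $q=\lceil CH^2\beta^3\tau^{-2}\rceil$. Client $k$ can compute its block of $J^\top r$ locally. Since $\|J^\top r\|\le H\sqrt m$, opening $\langle r,y\rangle$ to precision $\tau/(2H\sqrt m)$ suffices. This proves the second claim. ∎

### B.4 Proof of Lemma 4

By (4), Lemma 2, and $\|J_n\|_{\rm op}\le R$, a repaired pass always satisfies $\|\hat\nabla_n^\tau-\nabla f_n(x)\|\le C\tau$. Hence each summand at level $i\ge0$ of (5) has norm at most $C\tau_i$, and $\|g\|\le C\sum_i\tau_i\le C$.

Given the state of the machines, the law of a repaired pass depends only on $n$ and $\tau$. The expectations in (5) therefore telescope to $\mathbb E\hat\nabla_n^{\tau_I}$, with $n$ uniform. The squared bias is at most $C\tau_I^2=C/B$. The summands are independent, so the variance is at most

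$$\sum_{i=0}^I\frac{C\tau_i^2}{B2^{-i}}=\frac{C(I+1)}B.$$

Level $i$ uses at most $2B2^{-i}$ passes, and each costs at most $CK(\mu^2+H^2)\Lambda^42^i$ bits. Summing over the levels completes the proof. ∎

## Appendix C. Main Theorems

### C.1 Proof of Theorem 1

**The lists.** By (4) and (5), each matrix in $g_0^t$ is a list of mass at most $D(2I+1)$. Set $\mu=RD(2I+1)$. If $\eta\lambda\le1$, then

$$(1-\eta\lambda)\mu+\eta D(2I+1)\le\mu,$$

because $\lambda R\ge1$. All lists thus have mass at most $\mu$ at all times.

Consider the repaired run, and let $t^\star$ be the first time at which $\|x_0^t\|>2R$. Every factor appended before $t^\star$ is within distance $1$ of an exact vector, so it has norm at most $\Gamma$. By induction, Lemmas 3 and 4 apply at all times $t<t^\star$.

There are at most $3BT$ passes. With $\delta=1/(300BT)$, the actual and repaired runs agree up to time $\min\{t^\star,T\}$ with probability at least $0.99$.

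**Descent.** The update is $x^{t+1}=x^t-\eta d^t$, where $d^t=g^t+\lambda(x_0^t,0,\dots,0)$. For $t<t^\star$ we have $\|d^t\|\le C$. Choose $\eta=1/C$ so that $\eta L\le1$, $\eta\lambda\le1$, and $\eta\|d^t\|\le1$. Each step then stays in the set of Lemma 2. With $e^t=d^t-\nabla f(x^t)$, smoothness gives

$$
\begin{aligned}
f(x^{t+1})&\le f(x^t)-\eta\langle\nabla f(x^t),d^t\rangle+\frac\eta2\|d^t\|^2\\
&=f(x^t)-\frac\eta2\|\nabla f(x^t)\|^2+\frac\eta2\|e^t\|^2 .
\end{aligned}\tag{8}
$$

**Choosing $B$.** Let $Z=\sum_{t<\min\{t^\star,T\}}\|e^t\|^2$. Lemma 4 gives $\mathbb EZ\le CT(I+1)/B$. A suitable power of two $B\le CT\log(2T)$ makes this at most $0.01$. Then $Z\le1$ with probability at least $0.99$.

On this event, (8) gives $f(x^t)\le R+\eta/2\le2R$ for all $t\le\min\{t^\star,T\}$. The losses are nonnegative, so $\|x_0^t\|^2\le2f(x^t)/\lambda\le4R^2$ at these times. Hence $t^\star>T$. Summing (8) over $t<T$ and using $f\ge0$ proves the convergence bound.

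**Communication.** With these parameters, $\mu$, $I+1$, and $\Lambda$ are at most $C\log(2mKT)$, so Lemma 4 gives the stated cost. The numbers of openings and their moduli are fixed in advance, so this cost also holds when a pass fails. The passes run in parallel, and each instruction needs at most one round trip.

For $T=\lceil C\epsilon^{-2}\rceil$, the convergence bound is at most $\epsilon^2/100$. At least $99\%$ of the iterates are then $\epsilon$-stationary. ∎

### C.2 Proof of Theorem 2

By Appendix C.1, with probability at least $0.97$ we obtain an $(\epsilon/2)$-stationary point $x$ with $\|x_0\|\le2R$ whose lists satisfy the conditions of Lemma 3.

Each sampled matrix in Section 3.1 has mean $U$ and norm at most $\mu\Gamma^2$. The mean squared error of the averages, summed over all matrices, is therefore at most $D\mu^2\Gamma^4/q$. For $q=\lceil C\mu^2\epsilon^{-2}\rceil$, the error is at most $\epsilon/(4L)$ with probability at least $0.99$.

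Opening the entries to precision $\epsilon/(C\mu\sqrt m)$ adds at most $\epsilon/(4L)$. The exported point is thus within $\epsilon/(2L)\le1$ of $x$, and it is $\epsilon$-stationary by Lemma 2. The step uses at most $2Dmq$ openings, which cost $\tilde{\mathcal O}(Km\epsilon^{-2})$ bits. ∎

### C.3 Proof of Theorem 3

We combine our passes with normalized steps (Fang et al., 2018), nested gradient differences (Zhou et al., 2018), and Hessian-vector products (Arjevani et al., 2020). There are no lists, so we take $\mu=1$, and $f$ is $L$-smooth everywhere.

**Hessian-vector products.** Let $\|u\|\le1$, with block $u_k$ known to client $k$. A dot denotes the derivative along $u$. The vector $\dot a_0=J_nu$ is shared and has norm at most $R$. We differentiate the recursions of Section 3.

- Affine terms give affine terms.
- Reweightings give sums of reweightings. Their coefficients are functions of the enlarged Gram matrix, and have the Lipschitz bounds required of a program by Assumption 3.
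- Activation nodes give $\sigma'(a_i)\odot\dot a_i$ in the forward pass and $\sigma'(a_i)\odot\dot p_j+\sigma''(a_i)\odot(\dot a_i\odot p_j)$ in the backward pass. Each product has the form (3), with $\psi$ equal to $\sigma'$, $\sigma''$, or the identity.
- The loss gives $\dot p_D=\nabla^2\ell_n(a_D)\dot a_D$. By Assumptions 1 and 3, this map is sketchable with constant $R+R\rho$.

Thus a program computes $p_0$ and $\dot p_0$. Moreover,

$$\nabla^2f_n(x)u=J_n^\top\dot p_0+\dot J_n^\top p_0,\qquad\|\dot J_n\|\le H,\qquad\|\dot J_n\|_{\rm op}\le R,$$

and client $k$ knows its block of $\dot J_n$. By Lemma 3, this vector can be approximated to within $C\tau$ at the cost of a pass, with failure probability at most $2\delta$. We again analyze the repaired run.

Suppose that $\|x'-x\|\le\varrho$ for a public $\varrho$, and let $u=(x'-x)/\varrho$. Then

$$\nabla f(x')-\nabla f(x)=\varrho\,\mathbb E\,\nabla^2f_n\big(x+s(x'-x)\big)u,$$

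where $n$ is uniform and $s$ is uniform on $[0,1]$. Apply (5) with the samples $(n,s)$ and multiply by $\varrho$. The proof of Lemma 4 shows that this estimate of the difference has norm at most $C\varrho$ and mean squared error at most $C\varrho^2\log(2B)/B$. It costs $\tilde{\mathcal O}(KH^2B)$ bits.

**The method.** Let $\gamma=2^{-S}$ and $T=\gamma^{-2}$. All steps will have length at most $\gamma$.

- If $2^S$ divides $t$, let $g^t$ be the estimator (5), with $B=\tilde{\mathcal O}(4^S)$.
- Otherwise, let $2^j$ be the largest power of two dividing $t$. Let $g^t$ be $g^{t-2^j}$ plus an estimate of $\nabla f(x^t)-\nabla f(x^{t-2^j})$, with $\varrho=2^j\gamma$ and $B=\tilde{\mathcal O}(4^j)$.

These batch sizes can be chosen so that each estimate has root mean squared error at most $\gamma/(S+1)$. Each $g^t$ is a sum of at most $S+1$ estimates from distinct levels. Therefore $\|g^t\|\le C$, and $e^t=g^t-\nabla f(x^t)$ satisfies $\mathbb E\|e^t\|\le\gamma$.

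The machines open the shared scalar $\|g^t\|^2=\sum_k\|g_k^t\|^2$ to precision $\gamma^2/4$, add $\gamma^2/2$, and take the square root. This gives a public $\omega_t>0$ with $\|g^t\|\le\omega_t\le\|g^t\|+\gamma$. The update is $x^{t+1}=x^t-\gamma g^t/\omega_t$.

**Analysis.** We have

$$\langle\nabla f(x^t),g^t\rangle/\omega_t\ge\|g^t\|^2/\omega_t-\|e^t\|\ge\|\nabla f(x^t)\|-2\|e^t\|-\gamma .$$

Inserting this in the smoothness inequality and summing over $t$ gives

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x^t)\|\le\frac R{\gamma T}+3\gamma+\frac{L\gamma}2\le C\gamma .$$

Take the largest $\gamma=2^{-S}$ for which this is at most $\epsilon/100$. A uniform iterate is then $\epsilon$-stationary with probability at least $0.99$.

Level $j$ occurs at most $T2^{-j}$ times, so the batch sizes sum to $\tilde{\mathcal O}(\sum_{j\le S}T2^j)=\tilde{\mathcal O}(\gamma^{-3})$. Choosing $1/\delta$ to be $200$ times the number of passes makes the actual and repaired runs agree with probability at least $0.99$. ∎

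### C.4 Proof of Theorem 4

The proof reduces from estimating a sum of independent vectors, in the style of Zhang et al. (2013).

**The instances.** Note that $16\le N\le m$. Take the single node $a_1=Ua_0$, $\lambda=1$, and $\ell_n(z)=\omega(z_n)$, where

$$\omega(t)=2-t\ \ (t\le1),\qquad\omega(t)=(3-t)^2/4\ \ (1\le t\le3),\qquad\omega(t)=0\ \ (t\ge3).$$

The local models are constant: $h_{kn}=\xi_{kn}/\sqrt{Km}$, with independent uniform $\xi_{kn}\in\{\pm1\}^m$. Then $\|h_n\|^2$ has mean $1$ and variance at most $2/m$. By Chebyshev's inequality and a union bound, all $\|h_n\|\le4$ with probability at least $1-2N/(225m)\ge0.99$. On this event the assumptions hold with $R=4$.

The function $f$ is $1$-strongly convex in $U$. On the same event, its minimizer is $U^\star=\frac1N\sum_ne_nh_n^\top$. Indeed, $(U^\star h_n)_n=\|h_n\|^2/N\le1$, so every $\omega'$ equals $-1$ and the gradient vanishes.

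An $\epsilon$-stationary $U$ therefore satisfies $\|U-U^\star\|\le\epsilon$. Multiplying its first $N$ rows by $N$ gives an estimate $\hat h$ of $h=(h_1,\dots,h_N)$ with

$$
\|\hat h-h\|\le N\epsilon\le\sqrt N/20. \tag{9}
$$

Take a protocol of cost $b$, and truncate it after $b$ bits on inputs outside the class. Fix its randomness so that (9) holds with probability at least $0.89$ over $\xi$. The server's input is fixed, so $\hat h$ is a function of the transcript $\pi$.

**The transcript reveals little about $h$.** Let $\xi_k$ be the input of client $k$. The inputs that produce a given transcript form a product set, so the $\xi_k$ are independent given $\pi$. For $k\ne l$, this gives

$$\mathbb E\big\langle\mathbb E[\xi_k\mid\pi],\mathbb E[\xi_l\mid\pi]\big\rangle=\mathbb E\langle\xi_k,\xi_l\rangle=0.$$

For a uniform sign $\zeta$, Pinsker's inequality gives $\mathbb E(\mathbb E[\zeta\mid\pi])^2\le2\,\mathrm I(\zeta;\pi)$, where $\mathrm I$ is mutual information in nats. The signs are independent, so these informations sum to at most the entropy of $\pi$, which is at most $b$. Hence

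$$
\mathbb E\|\mathbb E[h\mid\pi]\|^2=\frac1{Km}\sum_k\mathbb E\|\mathbb E[\xi_k\mid\pi]\|^2\le\frac{2b}{Km}. \tag{10}
$$

**Success requires it to reveal a lot.** Let $u$ be a unit vector, determined by $\pi$, with $\langle u,\hat h\rangle=\|\hat h\|$. When (9) holds, $\langle u,h\rangle\ge\|h\|-\sqrt N/10$. Otherwise $\langle u,h\rangle\ge-\|h\|$. We also have $\mathbb E\|h\|^2=N$ and

$$\mathbb E\big|\|h\|-\sqrt N\big|\le\mathbb E\big|\|h\|^2-N\big|/\sqrt N\le\sqrt{2/m}\le0.01\sqrt N.$$

Applying Cauchy–Schwarz on the failure event,

$$\mathbb E\langle u,h\rangle\ge0.99\sqrt N-0.1\sqrt N-2\sqrt{0.11N}\ge0.2\sqrt N .$$

By (10), the left-hand side is at most $\sqrt{2b/(Km)}$. Thus $b\ge KmN/50$. ∎

### C.5 Proof of Theorem 5

We use the following result (Girish et al., 2023, Theorem 1.7), for a problem introduced by Girish et al. (2021). Let $O$ be the orthogonal $d\times d$ Hadamard matrix, and let $\kappa=1/(400\ln d)$. Alice holds $s\in\{\pm1\}^{2d}$ and Bob holds $s'\in\{\pm1\}^{2d}$. Write $s\odot s'=(u,v)$ with $u,v\in\{\pm1\}^d$, and set $F=\langle Ou,v\rangle/d$. Any bounded-error randomized protocol that distinguishes $F\ge2\kappa$ from $F\le\kappa$ uses $\tilde\Omega(d^{1/3})$ bits.

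**The network.** Client 1 has a scalar parameter $x_1$. The two representations are

$$\Big(\frac{s}{2\sqrt d},\frac{s}{2\sqrt d},\cos x_1,\sin x_1\Big)\qquad\text{and}\qquad\Big(\frac{s'}{2\sqrt d},-\frac{s'}{2\sqrt d},0,0\Big).$$

Their sum has norm $\sqrt3$, and its derivative has norm $1$.

Absolute values are available, since $|t|=\mathrm{ReLU}(t)+\mathrm{ReLU}(-t)$. The identity $|s+s'|-|s-s'|=2\,s\odot s'$ lets one layer of absolute values compute $(u,v)/\sqrt d$. Let $y=Ou$. A linear map, a second layer of absolute values, and a linear functional of norm $1/\sqrt2$ then compute

$$
Y=\frac1{2d}\sum_{i=1}^d\big(|v_i+\kappa y_i|-|v_i-\kappa y_i|\big)=\frac1d\sum_{i=1}^dv_i\operatorname{clip}(\kappa y_i),
$$

where $\operatorname{clip}$ is the projection onto $[-1,1]$. The number of nodes and all spectral norms are bounded by absolute constants.

Since $\|y\|^2=d$ and $|\operatorname{clip}(t)-t|\le t^2/4$, we have $|Y|\le\kappa$ and $|Y-\kappa F|\le\kappa^2/4$. Therefore $Y\ge1.75\kappa^2$ if $F\ge2\kappa$, and $Y\le1.25\kappa^2$ if $F\le\kappa$.

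**The objective.** With a skip connection, the output is $(Y,\cos x_1,\sin x_1,0,\dots,0)$. Let the loss be a fixed, nonnegative, smooth, compactly supported function of the first three coordinates that equals $3-z_2-z_1z_3$ on $[-1,1]^3$. As $Y$ does not depend on $x_1$, the objective is smooth, with

$$f'(x_1)=\sin x_1-Y\cos x_1 .$$

Let $\epsilon=\kappa^2/10$. If $|f'(x_1)|\le\epsilon$, then $|\sin x_1|\le1/2$, so $|\cos x_1|\ge1/2$ and $|\tan x_1-Y|\le0.2\kappa^2$. Comparing $\tan x_1$ with $1.5\kappa^2$ thus decides the problem. Alice simulates client 1 and the server, and Bob simulates client 2. This proves the first case.

**The smooth activation.** Let $\sigma(t)=\sqrt{1+t^2}-1$. For $\zeta>0$, the function $\zeta\sigma(t/\zeta)$ differs from $|t|$ by at most $\zeta$. Using it in both layers changes $Y$ by $\mathcal O(\zeta\sqrt d)$. Take $\zeta$ to be a small absolute multiple of $\kappa^2/\sqrt d$, so that the change is at most $0.01\kappa^2$. The same comparison still decides the problem.

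Finally, divide the first $4d$ coordinates of the representations by $\zeta$, and multiply the last linear functional by $\zeta$. The output is unchanged, the activation is now $\sigma$, and the representation has norm $\mathcal O(\sqrt m\log^2m)$. ∎
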